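# Asymptotic Normality of the Predictions of a Trained ReLU Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for neural network regression are well understood, but the limit distribution of a prediction is not. We determine this distribution for the ReLU network with one hidden layer, with all weights trained by least squares and weight decay. If there are at least two covariates and the weight decay undersmooths, then the prediction error of a single fitted network is asymptotically normal at all but a vanishing fraction of test points. Errors at different points are asymptotically independent. The noise may be heteroscedastic and non-Gaussian, and the normalizing rate can be arbitrarily close to the minimax rate. The proof splits the neurons by direction and shows that the fit is close in law to a sum of small independent terms. Retraining the network a fixed number of times on synthetic noise then gives asymptotically exact Student intervals. Any consistent conditional generative model can supply this noise.

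**KEY WORDS:** Statistical inference, Neural network regression, Weight decay, Central limit theorem, Conditional generative model.

## 1 Introduction

Neural networks attain nearly optimal rates in many nonparametric regression problems [SH20, PN23, YZ24]. A rate, however, does not give a confidence interval. Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. copies of $(X,Y)\in\mathcal X\times\mathbb R$, where $\mathcal X=[-1,1]^d$, and let $f_0(x)=\mathbb E(Y\mid X=x)$. The basic network estimator is $\widehat f_n=f_{\widehat\theta}$, where

$$
f_\theta(x)=\sum_{k=1}^m a_k(w_k^\top x+b_k)_+,\qquad
\widehat\theta\in\arg\min_\theta\ \frac1{2n}\sum_{i=1}^n\big(Y_i-f_\theta(X_i)\big)^2+\frac\lambda2|\theta|^2. \tag{1.1}
$$

To attach an error bar to a prediction, one needs the limit law of $\widehat f_n(x)-f_0(x)$.

Jiao, Kang, Liu, Peng and Zuo [JKL+24] identify this law as the missing piece in neural network regression. The estimator has no explicit formula, and classical $M$-estimation theory does not cover it. They therefore replace it by the average of $M$ draws from a conditional diffusion model. Their central limit theorem describes the Monte Carlo error, so $M$ must be small enough for that error to dominate the training error. For a scalar response they require $n\ge M^{4(d+5)}$. The intervals then have length at least of order $n^{-1/(8(d+5))}$.

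This paper answers the original question for the estimator (1.1). For every $d\ge2$, under undersmoothing and at most points $x$,

$$
\frac{\widehat f_n(x)-f_0(x)}{\delta_n\,s_n(x)}\ \text{ is asymptotically }\mathcal N(0,1),
\qquad \delta_n=n^{-1/2}(n\lambda^2)^{-d/6},
$$

where $s_n(x)$ is deterministic and of order one. For $d=2$, the rate $\delta_n$ can be arbitrarily close to $n^{-1/4}$ for Lipschitz $f_0$, and to $n^{-5/14}$ for smooth $f_0$. The rate in [JKL+24], under different assumptions, is $n^{-1/56}$.

Weight decay acts as an $\ell^1$ penalty on neurons, so one might expect a non-Gaussian limit, as for the lasso. Normality has a geometric cause. Neurons with different directions occupy different parts of frequency space, and the penalty is additive over neurons. The training problem therefore almost separates into independent problems, one for each sector of directions. All sectors contribute to the prediction at $x$, and when $d\ge2$ there are arbitrarily many of them.

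### 1.1 Main Contributions

- We prove joint asymptotic normality of the predictions of the estimator (1.1) itself (Theorem 4.1). No layer is frozen, and no debiasing or ensembling is used. To our knowledge, this is the first Gaussian limit for the predictions of a single fully trained network in a nonparametric model.
- We construct asymptotically exact confidence intervals from a fixed number of refits (Theorem 4.2). Their length is within an arbitrarily slowly growing factor of the minimax estimation rate (Corollary 4.3). A generative model used for calibration only needs to be consistent.
- We give a method for proving normality that does not linearize the estimator. It uses strong convexity and a comparison of optimal values.

### 1.2 Related Work

**Neural network regression:** The reduction of (1.1) to a convex problem over measures is known [Bac17, SESS19, OWSS20]. Parhi and Nowak [PN23] and Yang and Zhou [YZ24] prove nearly minimax $L^2$ rates for estimators of this type. These are the closest results for our estimator, and they give no limit law. Pointwise or uniform error bounds for modified networks and training schemes appear in [Ima23, DLLX26, BS26]. For $d=1$, the estimator is essentially a locally adaptive spline [MvdG97], and the related convex least squares estimator has a non-Gaussian limit [GJW01].

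**Statistical inference:** Root-$n$ normality is known for smooth functionals and semiparametric parameters [CW99, FLM21]. Point evaluation is not such a functional. Pointwise normality is known for networks built to reproduce splines [LBS22], for random untrained hidden weights [BGG26], and for averages of networks fitted on subsamples [ML25]. Mean-field central limit theorems [SS20] describe fluctuations due to finite width. Coverage outside a small set of points is used, for example, in [HH13].

**Generative calibration:** Chang, Jiao, Kang and Shi [CJKS26] continue [JKL+24] by retraining a diffusion model on its own samples. Their coverage result assumes bootstrap consistency at the scale of the sampling error. We prove a statement of this kind for our own scheme, which refits on noise alone. That scheme is related to the wild bootstrap [Wu86] and to wild refitting [Wai25].

### 1.3 Notations and Paper Organization

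The law of $X$ is $P$, and $P_n$ is the empirical law of the $X_i$. The norms of $L^2(P)$, $L^2(P_n)$ and Lebesgue $L^2$ are $\|\cdot\|_P$, $\|\cdot\|_n$ and $\|\cdot\|_2$. We write $H^s$ for the Sobolev space on $\mathbb R^d$, $\mathcal Fg(\xi)=\int e^{-i\xi^\top x}g(x)\,dx$, and $\nu(D)$ for the Fourier multiplier with symbol $\nu$. Throughout, $\gamma=(d+3)/2$. Constants $c,C$ do not depend on $n$.

Section 2 collects preliminaries and Section 3 describes the procedure. Section 4 states the results, Section 5 outlines the proof, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

**Definition 2.1 (Variation norm).** For $\omega=(w,b)\in\mathbb R^{d+1}$, let $\phi_\omega(x)=(w^\top x+b)_+$. Define

$$
\|f\|_{\mathcal V}=\inf\Big\{|\mu|(\mathbb S^d):\ f=\int_{\mathbb S^d}\phi_\omega\,d\mu(\omega)\text{ on }\mathcal X\Big\},
$$

where $\mu$ ranges over finite signed measures. Let $\mathcal V=\{f:\|f\|_{\mathcal V}<\infty\}$. By weak-$*$ compactness, the infimum is attained and the norm is lower semicontinuous on $L^2(\mathcal X)$.

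**Definition 2.2 (Bounded Lipschitz distance).** For laws on $\mathbb R^k$, $d_{\rm BL}$ is the largest difference of expectations over $1$-Lipschitz functions bounded by $1$.

**Proximal maps:** Let $N$ be a lower semicontinuous norm on a Hilbert space, allowed to take the value $+\infty$. Let $u=\operatorname{prox}(\zeta)$ minimize $\mathcal E(v;\zeta)=\frac12\|v\|^2-\langle\zeta,v\rangle+N(v)$. For every $v$,

$$
N(v)\ge N(u)+\langle\zeta-u,v-u\rangle,\qquad
\mathcal E(v;\zeta)\ge\mathcal E(u;\zeta)+\tfrac12\|v-u\|^2. \tag{2.1}
$$

If $u'=\operatorname{prox}(\zeta')$, it follows that

$$
\|u-u'\|^2\le\langle\zeta-\zeta',u-u'\rangle. \tag{2.2}
$$

The map $\operatorname{prox}$ is odd and $1$-Lipschitz. Also $\|u\|\le\|\zeta\|$ and $N(u)\le\frac12\|\zeta\|^2$.

**Cited tools:** A white noise $W$ is an isonormal Gaussian process on $L^2(\mathbb R^d)$. We use symmetrization, contraction and Dudley's bound [vdVW96], together with the following results.

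- **(T1)** Suppose a subset of the unit ball of a Hilbert space has $r$-covering numbers at most $C_0r^{-d}$ for $r\le1$. Then its closed symmetric convex hull has log-covering numbers at most $C(C_0,d)\,r^{-2d/(d+2)}$ [BP90, Car97].
- **(T2)** An $L$-Lipschitz function $F$ of a white noise satisfies $\mathbb E|F-\mathbb EF|^k\le C_kL^k$. A locally Lipschitz one satisfies $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ [Led01].
- **(T3)** Suppose $|\partial^a\nu(\xi)|\le C_a(1+|\xi|)^{-|a|}$ for all multi-indices $a$. Away from the origin, the convolution kernel of $\nu(D)$ is smooth, and it decays rapidly together with all its derivatives [Ste93, Ch. VI]. For continuous, compactly supported $g$, the commutator $[g,\nu(D)]$ is compact on $L^2(\mathbb R^d)$ [Cor75].
- **(T4)** Let $S$ be a sum of independent centered variables bounded by $b$, with $\operatorname{Var}S=V$. Its quantile coupling with $G\sim\mathcal N(0,1)$ satisfies $\mathbb E|S-\sqrt VG|\le Cb$. This is the $L^1$ Berry–Esseen bound [CGS11].

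## 3 Problem Setting

**Convex Formulation:** Let the width satisfy $m\ge n+1$, and put

$$
\mathcal L_n(f)=\frac1{2n}\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2+\lambda\|f\|_{\mathcal V}.
$$

Homogeneity of the ReLU gives $\|f_\theta\|_{\mathcal V}\le\frac12|\theta|^2$. Conversely, by Carathéodory's theorem, every $f\in\mathcal V$ agrees at $X_1,\dots,X_n$ with a network of $n+1$ neurons satisfying $\frac12|\theta|^2\le\|f\|_{\mathcal V}$. Hence every solution of (1.1) minimizes $\mathcal L_n$.

**Scales:** Define the effective frequency and the error scale by

$$
K=K_n=(n\lambda^2)^{-1/3},\qquad \delta=\delta_n=(K^d/n)^{1/2}.
$$

Then $\lambda=\delta K^{-\gamma}$. Our results hold for every measurable estimator satisfying

$$
\mathcal L_n(\widehat f_n)\le\inf\mathcal L_n+o_{\mathbb P}(\delta^2), \tag{3.1}
$$

so neither uniqueness nor exact optimization is needed.

**Synthetic Noise:** Suppose $|Y|\le B$, and let $[\,\cdot\,]_B$ denote truncation to $[-B,B]$. Generate conditionally independent variables $\varepsilon_1^*,\dots,\varepsilon_n^*$ in either of two ways.

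- **(G)** Set $\varepsilon_i^*=([Y_i']_B-[Y_i'']_B)/\sqrt2$, where $Y_i',Y_i''$ are independent draws from a conditional generator $\widehat P_{Y|X=X_i}$. The generator is trained on an independent sample and satisfies $\mathbb E\int\mathrm{TV}(\widehat P_{Y|X=x},P_{Y|X=x})\,dP(x)\to0$.
- **(W)** Set $\varepsilon_i^*=\pm\big(Y_i-[\widehat f_n(X_i)]_B\big)$ with independent fair signs.

**Statistical Inference:** Let $t_{\alpha/2}(M)$ be the upper $\alpha/2$ quantile of Student's distribution with $M$ degrees of freedom.

> **Algorithm 1 (Inference by refitting on noise).**
>
> 1. **Input:** the data, $\lambda$, an integer $M\ge1$, and $\alpha\in(0,1)$.
> 2. **Training:** compute $\widehat f_n$.
> 3. **Refitting:** independently for $l=1,\dots,M$, generate synthetic noise and train $\widehat f^*_l$ on $(X_i,\varepsilon_i^*)_{i=1}^n$. Use the same $\lambda$ and the accuracy (3.1).
> 4. Compute $\widehat S(x)^2=M^{-1}\sum_l\widehat f_l^*(x)^2$.
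> 5. **Output:** the interval $I_n(x)=\widehat f_n(x)\pm t_{\alpha/2}(M)\,\widehat S(x)$.

## 4 Theoretical Analysis

**Assumption 4.1 (Design and Noise).** The dimension satisfies $d\ge2$, and $|Y|\le B$. The density $p$ of $X$ and the variance $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ are continuous and positive on $\mathcal X$.

**Assumption 4.2 (Weight Decay).** $K\to\infty$ and $K^{d+1}\log n=o(n)$.

**Assumption 4.3 (Undersmoothing).** $\inf_{g\in\mathcal V}\big\{\|f_0-g\|_P^2+\lambda\|g\|_{\mathcal V}\big\}=o(\delta^2)$.

*Remark 4.1.* The functions $p$ and $\sigma$ are unknown. The conditional law of $Y$ need not have a density, and its shape may vary with $x$. If $f_0\in\mathcal V$, Assumption 4.3 holds whenever $\lambda=o(n^{-(d+3)/(2d+3)})$.

Our main result gives the limit law of the trained network.

**Theorem 4.1 (Asymptotic Normality).** *Suppose Assumptions 4.1–4.3 and (3.1) hold. There are deterministic functions $s_n:\mathcal X\to[0,\infty)$ with*

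$$
\limsup_n\int s_n^2\,dP<\infty,\qquad \lim_{c\downarrow0}\limsup_nP\{x:s_n(x)\le c\}=0, \tag{4.1}
$$

*such that, for every fixed $k\ge1$,*

$$
\int_{\mathcal X^k}\sup_{t\in\mathbb R^k}\Big|\mathbb P\Big(\widehat f_n(x_i)-f_0(x_i)\le t_i\,\delta_ns_n(x_i)\ \text{for all }i\le k\Big)-\prod_{i=1}^k\Phi(t_i)\Big|\,dP^k(x_1,\dots,x_k)\longrightarrow0 .
$$

*Remark 4.2.* The absolute value is inside the integral. The normal approximation therefore holds at each individual point outside a deterministic set of vanishing measure. Some exceptional set is unavoidable, because Assumption 4.3 is an $L^2$ condition and does not constrain $f_0$ at a prescribed point.

The second result shows that Algorithm 1 accounts for the unknown $s_n$.

**Theorem 4.2 (Exact Confidence Intervals).** *Suppose the conditions of Theorem 4.1 hold. Fix $M\ge1$ and use either (G) or (W). Then*

$$
\int\big|\mathbb P\big(f_0(x)\in I_n(x)\big)-(1-\alpha)\big|\,dP(x)\to0,
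\qquad
P\{x:f_0(x)\in I_n(x)\}\xrightarrow{\ \mathbb P\ }1-\alpha .
$$

*At an independent test point drawn from $P$, the interval has length $O_{\mathbb P}(\delta_n)$.*

*Remark 4.3.* The second limit says that a single run on a single data set covers the nominal fraction of test points. In (G), the generator may converge arbitrarily slowly, and only on average over $x$. Its rate does not affect the order of the interval length.

**Corollary 4.3 (Nearly Minimax Rates).** *Suppose Assumption 4.1 holds. Let $f_0$ be the restriction of a function in $H^\beta$ with $\frac12<\beta\le\gamma$, or let $f_0\in\mathcal V$ and set $\beta=\gamma$. Take any $\ell_n\to\infty$ with $\ell_n=n^{o(1)}$, and choose $\lambda$ so that $K=\ell_nn^{1/(2\beta+d)}$. Then Assumptions 4.2–4.3 hold, and*

$$
\delta_n=\ell_n^{d/2}\,n^{-\beta/(2\beta+d)}.
$$

*Remark 4.4.* The rate $n^{-\beta/(2\beta+d)}$ is the minimax $L^2$ rate for smoothness $\beta$ [Sto82]. The corollary covers Lipschitz functions and $C^2$ functions in every dimension $d\ge2$.

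## 5 Proof Sketch

We compare the estimator with the solution of a Gaussian denoising problem. From now on,

$$
N(u)=K^{-\gamma}\|u\|_{\mathcal V},\qquad q=\sigma/\sqrt p,\qquad \tau=\sigma\sqrt p,
$$

and $\mathcal E$ and $\operatorname{prox}$ refer to this $N$ on $L^2(P)$.

Fix a smooth radial probability density $\eta$ supported in the unit ball, and put $\eta_t=t^{-d}\eta(\cdot/t)$. For an integer $R\ge1$, let $h=2/\lceil2RK\rceil$. Then $1/(2R)\le Kh\le1/R$ for large $n$. Define

$$
z_R(x)=K^{-d/2}\,W\big(\eta_h(x-\cdot)\big),\qquad
u_R=\operatorname{prox}(qz_R),\qquad
s_{n,R}(x)^2=\mathbb E\,u_R(x)^2 .
$$

Limits are taken first in $n$ and then in $R$.

### 5.1 Gaussian Approximation

Partition $\mathcal X$ into cubes $Q$ of side $h$. The following condition covers both real and synthetic noise.

**(N)** Given a $\sigma$-field $\mathcal G$ containing $X_1,\dots,X_n$, the variables $\varepsilon_i$ are independent, centered and bounded by $2B$. For each fixed $R$, their conditional variances $v_i$ satisfy

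$$
\frac1n\sum_Q\Big|\sum_{i:X_i\in Q}\big(v_i-\sigma^2(X_i)\big)\Big|\xrightarrow{\ \mathbb P\ }0 .
$$

**Proposition 5.1.** *Suppose Assumptions 4.1–4.3 and (N) hold. Let $\widehat f_n$ satisfy (3.1) for the labels $f_0(X_i)+\varepsilon_i$. Then $\|\widehat f_n-f_0\|_n=O_{\mathbb P}(\delta)$. For each $n$ and $R$, one can construct $W$, independent of $\mathcal G$, so that*

$$
\lim_{R\to\infty}\limsup_n\ \mathbb E\Big[1\wedge\big\|\delta^{-1}(\widehat f_n-f_0)-u_R\big\|_{L^1(P)}\Big]=0 .
$$

The penalty makes it too expensive to fit noise at scales much finer than $1/K$. Only the sums of the noise over the cubes matter, and these are nearly Gaussian.

### 5.2 Decoupling of Directions

The function $u_R$ is still a nonlinear function of Gaussian noise. The next proposition is the core of the paper.

**Proposition 5.2.** *Under Assumptions 4.1–4.2, for fixed $R$ and $k$,*

$$
\int d_{\rm BL}\Big(\operatorname{Law}\big(u_R(x_1),\dots,u_R(x_k)\big),\ \bigotimes_{i=1}^k\mathcal N\big(0,s_{n,R}(x_i)^2\big)\Big)\,dP^k\longrightarrow0 .
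$$

We cut frequency space into $J$ narrow cones and solve $J$ independent copies of the problem. From the $j$th copy we keep only the part of the noise, and of the solution, that lies in the $j$th cone. The pieces of noise add up to a noise with the original law.

The pieces of the solutions add up to a function whose expected objective value is almost optimal. Indeed, the squared norm is nearly additive over cones, and the penalty is additive over neurons. By strong convexity, this sum of small independent terms is close to the true minimizer. Gluing minimizers and comparing energies is a familiar device in stochastic homogenization [DMM86], where the gluing takes place in space.

### 5.3 Bounds on the Variance

**Proposition 5.3.** *Under Assumptions 4.1–4.2, there are $c,C>0$ such that, for all large $R$ and all $L\ge1$,*

$$
\limsup_n\int s_{n,R}^2\,dP\le C,\qquad
\limsup_nP\{s_{n,R}\le cL^{-d/2}\}\le CL^{-3/2}.
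$$

The lower bound holds because noise at frequencies below $K/L$ passes through the estimator almost unchanged. Together, the three propositions yield Theorems 4.1–4.2.

## 6 Conclusion

With two or more covariates, an undersmoothed shallow ReLU network has asymptotically normal prediction errors at most test points. A fixed number of refits on synthetic noise turns this fact into asymptotically exact intervals of nearly minimax length.

The proof uses the fact that each neuron is a ridge function, so it does not cover networks with several hidden layers. It concerns approximate global minimizers and does not analyze a training algorithm. We also leave open whether $s_n$ converges, and whether extra smoothness removes the exceptional set of test points.

# Appendix

Appendix A contains two estimates for neurons. Appendices B–D prove Propositions 5.1–5.3, and Appendix E proves the main results. We extend $p$ and $\tau$ to nonnegative, continuous, compactly supported functions on $\mathbb R^d$.

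## A Two Estimates for Neurons

The first estimate is known [MSX24]. We include its short proof.

**Lemma A.1.** $\|g\|_{\mathcal V}\le C\|g\|_{H^\gamma}$.

*Proof.* By density and lower semicontinuity, assume that $g$ is a Schwartz function. Fourier inversion in polar coordinates gives $g(x)=\int_{\mathbb S^{d-1}}G_\theta(\theta^\top x)\,d\theta$, where

$$
G_\theta(s)=c\int_{\mathbb R}\mathcal Fg(r\theta)\,|r|^{d-1}e^{irs}\,dr .
$$

For $|s|\le a=\sqrt d$, Taylor's formula reads

$$
G(s)=G(-a)+G'(-a)(s+a)_++\int_{-a}^aG''(b)(s-b)_+\,db .
$$

Hence $\|G_\theta(\theta^\top\cdot)\|_{\mathcal V}\le C\|G_\theta\|_{H^2(\mathbb R)}$. By Plancherel's theorem,

$$
\int\|G_\theta\|_{H^2(\mathbb R)}^2\,d\theta\le C\int|\mathcal Fg(\xi)|^2|\xi|^{d-1}(1+|\xi|^2)^2\,d\xi\le C\|g\|_{H^\gamma}^2 .
$$

The Cauchy–Schwarz inequality finishes the proof. ∎

Write $\operatorname{osc}_h(g,x)=\sup\{|g(y)-g(x)|:y\in\mathcal X,\ |y-x|_\infty\le h\}$.

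**Lemma A.2.** *Let $h\le1$. Let $A$ be a linear map from $C(\mathcal X)$ to a Hilbert space, with*

$$
\|Ag\|^2\le C\int_{\mathcal X}\operatorname{osc}_h(g,x)^2\,dx+Ch\|g\|_\infty^2 . \tag{A.1}
$$

*Let $\Xi$ be a linear process on that space, with $\mathbb Ee^{\Xi(y)}\le e^{C\|y\|^2}$ and with $\Xi\circ A$ continuous. Then*

$$
\mathbb E\sup\big\{K^{-d/2}|\Xi(Au)|:\ N(u)\le1,\ \|Au\|\le C\big\}\le C'(Kh)^{d/(2d+4)} .
$$

*Proof.* Take $\omega=(w,b)$ and $\omega'$ in $\mathbb S^d$. Put $r=|\omega-\omega'|$ and $g=\phi_\omega-\phi_{\omega'}$. On $\mathcal X$, the function $g$ is $2$-Lipschitz and $|g|\le Cr$. Outside the slab $\{|w^\top x+b|\le Cr\}$, the two neurons are both active or both inactive, so $|\nabla g|\le r$. Therefore

$$
\operatorname{osc}_h(g,x)\le Crh+C\min(r,h)\,\mathbf 1\{|w^\top x+b|\le C(r+h)\}.
$$

For a unit vector $\omega$, the set $\{x\in\mathcal X:|w^\top x+b|\le t\}$ has volume at most $Ct$. This is clear when $|w|$ is bounded below. Otherwise the set is empty unless $t$ is bounded below.

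Thus (A.1) gives $\|A\phi_\omega-A\phi_{\omega'}\|\le C\sqrt h\,|\omega-\omega'|$. It also gives $\|A\phi_\omega\|\le C\sqrt h$. By (T1), the set $\{Au:N(u)\le1\}$ has log-covering numbers at radius $t$ at most $C(K^\gamma\sqrt h/t)^{2d/(d+2)}$. Dudley's integral over $0<t\le C$ is therefore at most

$$
C(K^\gamma\sqrt h)^{d/(d+2)}=CK^{d/2}(Kh)^{d/(2d+4)} .\qquad∎
$$

## B Gaussian Approximation

Call a family $Z_{n,R}$ *negligible* if $\lim_R\limsup_n\mathbb E(1\wedge|Z_{n,R}|)=0$. Call it *tight* if $\lim_{T\to\infty}\limsup_R\limsup_n\mathbb P(|Z_{n,R}|>T)=0$. The product of a negligible family and a tight family is negligible.

Put $G_Q=h^{-d/2}W(\mathbf 1_Q)$. Let $\bar z_R$ equal $(Kh)^{-d/2}G_Q$ on each cube $Q$, and let $\bar u_R=\operatorname{prox}(q\bar z_R)$.

**Lemma B.1.** *For $u=u_R$ and $u=\bar u_R$, the quantity $\|u\|_P+N(u)$ is tight. Moreover, $\|u_R-\bar u_R\|_P$ is negligible.*

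*Proof.* Define $\|\zeta\|_*=\sup\{\langle\zeta,u\rangle_P:\|u\|_P+N(u)\le1\}$. Let $R\ge R_0$, and let $\zeta,\zeta'$ be any two of $qz_R$, $q\bar z_R$ and $qz_{R_0}$. We claim that

$$
\limsup_n\mathbb E\|\zeta-\zeta'\|_*\le CR_0^{-d/(2d+4)} . \tag{B.1}
$$

Each of these fields satisfies $p(x)\zeta(x)=K^{-d/2}\tau(x)W(k_x)$. Here $k_x$ is an averaging kernel supported within distance $C/K$ of $x$, and $\|k_x\|_2^2\le C(RK)^d$. Since $\tau$ is uniformly continuous, replacing $\tau(x)W(k_x)$ by $W(\tau k_x)$ changes the field by $o(1)$ in mean square.

After this replacement,

$$
\langle\zeta-\zeta',u\rangle_P=K^{-d/2}W(Au),\qquad Au=\tau\,(\mathcal S-\mathcal S')(u\mathbf 1_{\mathcal X}).
$$

Each of $\mathcal S,\mathcal S'$ is a cube average or a mollification at scale at most $1/(R_0K)$. The map $A$ satisfies (A.1) at that scale, with the second term accounting for the boundary of $\mathcal X$. Also $\|Au\|_2\le C\|u\|_P$. Lemma A.2 gives (B.1).

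Let $u=\operatorname{prox}(\zeta)$. On the event $\|\zeta-qz_{R_0}\|_*\le\frac12$, the inequality $\mathcal E(u;\zeta)\le0$ yields

$$
\tfrac12\|u\|_P^2+N(u)\le\|qz_{R_0}\|_P\|u\|_P+\tfrac12\big(\|u\|_P+N(u)\big). \tag{B.2}
$$

Hence $\|u\|_P+N(u)\le C(1+\|qz_{R_0}\|_P^2)$, and the right side has expectation at most $CR_0^d$. By (B.1), the event has probability close to one when $R_0$ is large. This proves tightness. Finally, (2.2) gives

$$
\|u_R-\bar u_R\|_P^2\le\|qz_R-q\bar z_R\|_*\big(\|u_R\|_P+\|\bar u_R\|_P+N(u_R)+N(\bar u_R)\big),
$$

which is negligible by (B.1). ∎

Split the design into two halves. For fixed $R$ we have $nh^d/\log n\to\infty$. By Chernoff's bound, with probability tending to one, each half has between $cnh^d$ and $Cnh^d$ points in every cube. We work on this event. The total counts $n_Q$ also satisfy $\max_Q|n_Q/(nP(Q))-1|=o_{\mathbb P}(1)$.

Define $Z_n(u)=(n\delta)^{-1}\sum_i\varepsilon_iu(X_i)$. Note that $(n\delta)^{-1}=K^{-d/2}n^{-1/2}$.

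**Lemma B.2.** *Under (N), one can construct $W$, independent of $\mathcal G$, such that*

$$
\sup\big\{|Z_n(u)-\langle q\bar z_R,u\rangle_n|:\ \|u\|_n+N(u)\le1\big\}\quad\text{is negligible.}
$$

*Proof.* Let $\Pi_n$ average over the design points in each cube. It is an orthogonal projection in $L^2(P_n)$, and $I-\Pi_n$ satisfies (A.1). By Hoeffding's lemma, Lemma A.2 applies conditionally on $\mathcal G$. The supremum of $|Z_n(u-\Pi_nu)|$ therefore has conditional mean at most $CR^{-d/(2d+4)}$.

Next, $Z_n(\Pi_nu)=\langle\zeta_n,u\rangle_n$, where $\zeta_n=S_Q/(n_Q\delta)$ on $Q$ and $S_Q=\sum_{X_i\in Q}\varepsilon_i$. Put $V_Q=\sum_{X_i\in Q}v_i$. Given $\mathcal G$, couple each $S_Q$ with a standard normal $G_Q$ by (T4), independently across cubes. The $G_Q$ are i.i.d. and independent of $\mathcal G$. They can therefore be extended to a white noise independent of $\mathcal G$.

The difference $S_Q-\sqrt{V_Q}\,G_Q$ has conditional first absolute moment at most $C$ and fourth moment at most $Cn_Q^2$. By Hölder's inequality, its second moment is at most $Cn_Q^{2/3}$. Hence, for $x\in Q$,

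$$
\mathbb E\big[(S_Q-\sigma(x)\sqrt{n_Q}\,G_Q)^2\mid\mathcal G\big]\le Cn_Q^{2/3}+2|V_Q-n_Q\sigma^2(x)| .
$$

Uniformly in $Q$ and $x\in Q$, we also have $n_Q\delta^2=(1+o_{\mathbb P}(1))\,p(x)(Kh)^d$. Using the continuity of $\sigma$, we obtain for fixed $R$

$$
\mathbb E\big[\|\zeta_n-q\bar z_R\|_n^2\mid\mathcal G\big]
\le\frac{CR^d}n\sum_Q\Big(n_Q^{2/3}+\Big|\sum_{X_i\in Q}(v_i-\sigma^2(X_i))\Big|\Big)+o_{\mathbb P}(1)=o_{\mathbb P}(1).\qquad∎
$$

**Lemma B.3.** *Fix $R$. Let $g$ be a random function, independent of the design, with $\|g\|_P=O_{\mathbb P}(1)$. Uniformly over $u\in\mathcal V$,*

$$
|(P_n-P)(gu)|\le o_{\mathbb P}(1)\big(\|u\|_n+N(u)\big),\qquad
P|u|\le C\|u\|_n+o_{\mathbb P}(1)N(u),
$$

*where $C$ does not depend on $R$.*

*Proof.* Let $P^{(1)}$ be the empirical law of the first half. Let $\Pi^{(2)}$ average over the points of the second half in each cube. The bounds on the counts give

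$$
\|\Pi^{(2)}u\|_P+\|\Pi^{(2)}u\|_n\le C\|u\|_n . \tag{B.3}
$$

Condition on $g$ and on the second half. By Cauchy–Schwarz,

$$
\big|(P^{(1)}-P)(g\,\Pi^{(2)}u)\big|^2\le\|\Pi^{(2)}u\|_P^2\sum_Q\frac{\{(P^{(1)}-P)(g\mathbf 1_Q)\}^2}{P(Q)} .
$$

The sum has expectation at most $C\|g\|_P^2/(nh^d)=o_{\mathbb P}(1)$.

The functions $\phi_\omega-\Pi^{(2)}\phi_\omega$ are bounded by $Ch$, and they are $C$-Lipschitz in $\omega$ for the supremum norm. Symmetrization and Dudley's bound over $\omega\in\mathbb S^d$ give

$$
\mathbb E\sup_{N(u)\le1}\big|(P^{(1)}-P)\big(g(u-\Pi^{(2)}u)\big)\big|
\le C\|g\|_PK^\gamma h\sqrt{\frac{\log n}n}
\le C\|g\|_P\sqrt{\frac{K^{d+1}\log n}n}.
$$

This is $o_{\mathbb P}(1)$ by Assumption 4.2. Exchanging the halves proves the first claim.

By contraction, the same bound with $g=1$ holds for $(P^{(1)}-P)|u-\Pi^{(2)}u|$. Thus

$$
P|u|\le P|\Pi^{(2)}u|+P^{(1)}|u-\Pi^{(2)}u|+o_{\mathbb P}(1)N(u),
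$$

and (B.3) proves the second claim. ∎

**Proof of Proposition 5.1.** Choose $g_n\in\mathcal V$ as in Assumption 4.3. Put $e=(f_0-g_n)/\delta$ and $\widehat u=(\widehat f_n-g_n)/\delta$. Then $\|e\|_P=o(1)$ and $\|e\|_n=o_{\mathbb P}(1)$. Uniformly in $u$,

$$
\big|\lambda\delta^{-2}\|g_n+\delta u\|_{\mathcal V}-N(u)\big|\le\lambda\delta^{-2}\|g_n\|_{\mathcal V}=o(1).
$$

Expanding the square in (3.1) shows that $\widehat u$ minimizes, up to $o_{\mathbb P}(1)$,

$$
\mathcal E_n(u)=\tfrac12\|u\|_n^2-\ell(u)+N(u),\qquad \ell(u)=Z_n(u)+\langle e,u\rangle_n .
$$

By Lemma B.2, there is a negligible family $D_R$ with

$$
|\ell(u)-\langle q\bar z_R,u\rangle_n|\le D_R\big(\|u\|_n+N(u)\big)\quad\text{for all }u\in\mathcal V.
$$

Since $\mathcal E_n(\widehat u)\le o_{\mathbb P}(1)$, the argument of (B.2) applies with empirical norms on the event $D_{R_0}\le\frac12$. Taking $R_0$ large gives $\|\widehat u\|_n+N(\widehat u)=O_{\mathbb P}(1)$. This proves the first assertion.

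Put $\Delta=\widehat u-\bar u_R$. The first inequality in (2.1), applied to $\bar u_R$, gives

$$
\mathcal E_n(\widehat u)-\mathcal E_n(\bar u_R)\ge\tfrac12\|\Delta\|_n^2+\big\{\langle q\bar z_R,\Delta\rangle_n-\ell(\Delta)\big\}+(P_n-P)\big((\bar u_R-q\bar z_R)\Delta\big).
$$

The left side is at most $o_{\mathbb P}(1)$. The function $\bar u_R-q\bar z_R$ is independent of the design, so Lemma B.3 yields

$$
\tfrac12\|\Delta\|_n^2\le\big(D_R+o_{\mathbb P}(1)\big)\big(\|\Delta\|_n+N(\Delta)\big)+o_{\mathbb P}(1).
$$

Since $N(\Delta)$ is tight, $\|\Delta\|_n$ is negligible. By Lemma B.3, so is $P|\Delta|$. Lemma B.1 and $\|e\|_P\to0$ complete the proof. ∎

## C Decoupling of Directions

Fix $R$, and write $z=z_R$, $u=u_R$ and $\zeta=qz$. Constants in this appendix may depend on $R$. The field $z$ is stationary with bounded variance, so all moments of $\|\zeta\|_P$, $\|u\|_P$ and $N(u)$ are bounded.

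The linear map $W\mapsto\zeta$ has operator norm at most $CK^{-d/2}$, and $\operatorname{prox}$ is odd and $1$-Lipschitz. Hence $\mathbb Eu=0$, and (T2) gives

$$
\mathbb E\Big|\int_{\mathcal X}gu\Big|^l\le C_l\big(K^{-d/2}\|g\|_2\big)^l\qquad\text{for every deterministic }g. \tag{C.1}
$$

Approximation by finite-rank operators then shows that

$$
\mathbb E\|\mathcal Cu\|_2^2\to0\qquad\text{for every fixed compact operator }\mathcal C. \tag{C.2}
$$

### C.1 A Balanced Representation

Splitting a network by direction leaves smooth remainder terms. To make them small, we need a representing measure whose positive and negative parts nearly cancel on fixed sets. Write $u_\mu=K^\gamma\int\phi_\omega\,d\mu$, so that $N(u_\mu)\le|\mu|(\mathbb S^d)$.

**Lemma C.1.** *Let $\Omega_1,\dots,\Omega_I$ be a fixed Borel partition of $\mathbb S^d$. There are random measures $\mu$, depending measurably on $\zeta$, such that*

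$$
\mathbb E\|u_\mu-u\|_P^2\to0,\qquad
\mathbb E|\mu|(\mathbb S^d)\le\mathbb EN(u)+o(1),\qquad
\mathbb E\sum_i|\mu(\Omega_i)|\to0 .
$$

*Proof.* For $a\in\mathbb R^I$, define

$$
\Psi(a;\zeta)=\inf_\mu\Big\{\tfrac12\|u_\mu\|_P^2-\langle\zeta,u_\mu\rangle_P+|\mu|(\mathbb S^d)+\sum_i|\mu(\Omega_i)-a_i|\Big\}.
$$

This function is convex and $1$-Lipschitz in $a$ for the $\ell^1$ norm. It satisfies $\Psi(-a;-\zeta)=\Psi(a;\zeta)$. Thus $\overline\Psi(a)=\mathbb E\Psi(a;\zeta)$ is convex and even, and so is minimized at $a=0$.

We have $\Psi(a;\zeta)\ge\mathcal E(u;\zeta)$ for every $a$. An optimal representing measure for $u$ gives equality at some $a^*$ with $|a^*|_1\le N(u)$.

Comparison with $\mu=0$ restricts the infimum to $\|u_\mu\|_P\le2\|\zeta\|_P+\sqrt{2|a|_1}$. This quantity bounds the local Lipschitz constant of $\Psi$ in $\zeta$. By (T2),

$$
\operatorname{Var}\Psi(a;\zeta)\le CK^{-d}(1+|a|_1).
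$$

A finite net then gives $\sup_{|a|_1\le T}|\Psi(a;\zeta)-\overline\Psi(a)|=o_{\mathbb P}(1)$ for every $T$. Since $|a^*|_1=O_{\mathbb P}(1)$,

$$
\Psi(0;\zeta)=\overline\Psi(0)+o_{\mathbb P}(1)\le\overline\Psi(a^*)+o_{\mathbb P}(1)=\mathcal E(u;\zeta)+o_{\mathbb P}(1).
$$

The difference $\Psi(0;\zeta)-\mathcal E(u;\zeta)$ lies in $[0,\frac12\|\zeta\|_P^2]$, so it also tends to zero in mean.

Choose $\mu$ within $1/K$ of the infimum defining $\Psi(0;\zeta)$. By continuity in $\zeta$ and separability, it can be chosen measurably from a countable family. By (2.1), its objective value is at least

$$
\mathcal E(u;\zeta)+\tfrac12\|u_\mu-u\|_P^2+\sum_i|\mu(\Omega_i)| .
$$

This proves the first and third claims. By the first claim, the quadratic and linear terms at $u_\mu$ and at $u$ differ by $o(1)$ in mean. The second claim follows. ∎

### C.2 Proof of Proposition 5.2

Fix $\rho\in(\frac12,1)$ and $\kappa,\iota\in(0,1)$. Unsubscripted constants do not depend on these parameters. The symbol $o(1)$ refers to $n\to\infty$ with the parameters fixed. The symbol $o_\rho(1)$ denotes a quantity tending to zero as $\rho\uparrow1$, uniformly in $n$, $\kappa$ and $\iota$.

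**Step 1: construction.** Choose smooth, even, nonnegative functions $\chi_1,\dots,\chi_J$ on $\mathbb S^{d-1}$ such that, under the uniform probability measure,

$$
\sum_j\chi_j=1,\qquad \max_j\int\chi_j\le\iota,\qquad \int\big(1-\max_j\chi_j\big)\le\iota . \tag{C.3}
$$

To construct them, cut the range of $\theta_1^2$ into many intervals of equal probability and mollify their indicators. This is possible because $\theta_1^2$ has no atoms when $d\ge2$.

Regard $\chi_j$ as homogeneous of degree zero, and set $\chi_j(0)=1/J$. Let $A_j$ be the symmetric cone on which $j$ is the first index maximizing $\chi_j$. Fix a radial $\vartheta\in C_c^\infty(\mathbb R^d;[0,1])$ equal to one near the origin, and put

$$
\nu_j=(1-\vartheta)\chi_j .
$$

These symbols satisfy the hypothesis of (T3), and $\sum_j\nu_j^2\le1$.

Put $\rho'=(1+\rho)/2$ and $t=\kappa h$. Let $\psi\in C_c^\infty((-1,1)^d;[0,1])$ equal one on a neighborhood of $\rho'\mathcal X$. Take independent copies $(W_j,u_j)$ of $(W,u)$, for $j\le J$, and define

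$$
\widetilde W(g)=\sum_jW_j\big(\mathbf 1_{A_j}(D)g\big),\qquad
v=\sum_jv_j,\qquad v_j=\eta_t*\nu_j(D)(\psi u_j).
$$

Then $\widetilde W$ is a white noise. Let $\tilde z$ be the field built from it in the same way as $z$. The $v_j$ are independent and centered, so $\mathbb E\|v\|_2^2\le\mathbb E\|\psi u\|_2^2\le C$.

**Step 2: the quadratic term.** The commutator of $\sqrt p$ with convolution by $\eta_t$ tends to zero in operator norm, by uniform continuity. The commutator $[\sqrt p,\nu_j(D)]$ is compact. By independence, (C.2) and Plancherel's theorem,

$$
\mathbb E\|v\|_P^2\le\sum_j\mathbb E\big\|\eta_t*\nu_j(D)(\sqrt p\,\psi u)\big\|_2^2+o(1)\le\mathbb E\|u\|_P^2+o(1). \tag{C.4}
$$

**Step 3: the linear term.** Let $z^{(j)}$ be the part of $z$ with spectrum in $A_j$, and put $a=\tau\mathbf 1_{\mathcal X}$. Terms involving different copies have mean zero. Hence

$$
\mathbb E\int a\tilde zv=\mathbb E\int\psi u\,y,\qquad y=\sum_j\eta_t*\nu_j(D)\big(az^{(j)}\big).
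$$

The field $z$ has spectral density $(2\pi)^{-d}K^{-d}|\mathcal F\eta(h\xi)|^2$. Plancherel's theorem and a change of variables give

$$
\mathbb E\|y-az\|_2^2=\frac{(Kh)^{-d}}{(2\pi)^{2d}}\iint|\mathcal Fa(\xi')|^2|\mathcal F\eta(\xi)|^2
\Big|\mathcal F\eta(\kappa\xi+t\xi')\sum_j\nu_j\Big(\frac\xi h+\xi'\Big)\mathbf 1_{A_j}(\xi)-1\Big|^2d\xi\,d\xi'.
$$

The last factor is bounded by $4$. For $\xi\ne0$, it converges to $|\mathcal F\eta(\kappa\xi)\max_j\chi_j(\xi)-1|^2$. Dominated convergence and (C.3) give $\mathbb E\|y-az\|_2^2\le C(\kappa^2+\iota)+o(1)$. Also $\mathbb E\|(1-\psi)az\|_2^2\le C(1-\rho)$. By Cauchy–Schwarz,

$$
\mathbb E\int a\tilde zv\ge\mathbb E\langle\zeta,u\rangle_P-C(\kappa+\sqrt\iota)-o_\rho(1)-o(1). \tag{C.5}
$$

**Step 4: the penalty.** On a ridge function with direction $\theta$, a multiplier $\nu(D)$ acts as the one-dimensional multiplier $r\mapsto\nu(r\theta)$. Since $\chi_j$ is even,

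$$
\nu_j(D)\phi_\omega=\chi_j(w)\big(\phi_\omega-\vartheta(D)\phi_\omega\big).
$$

Both sides vanish when $w=0$. Therefore

$$
\nu_j(D)(\psi\phi_\omega)=\chi_j(w)\phi_\omega+\Gamma_{j,\omega},\qquad
\Gamma_{j,\omega}=-\chi_j(w)\,\vartheta(D)\phi_\omega-\nu_j(D)\big((1-\psi)\phi_\omega\big). \tag{C.6}
$$

Let $\|\cdot\|_{\rm sm}$ denote the norm of $C^{d+3}(\rho'\mathcal X)$. The function $1-\psi$ vanishes near $\rho'\mathcal X$. Also $|\phi_\omega(x)-\phi_{\omega'}(x)|\le|\omega-\omega'|(1+|x|)$. By (T3), the maps

$$
\omega\mapsto\vartheta(D)\phi_\omega,\qquad \omega\mapsto\nu_j(D)\big((1-\psi)\phi_\omega\big)
$$

are bounded and Lipschitz on $\mathbb S^d$ for $\|\cdot\|_{\rm sm}$. The factors $\chi_j(w)$ are bounded Borel functions. So, for any $\iota'>0$, there is a finite Borel partition $(\Omega_i)$ on whose pieces every $\Gamma_{j,\omega}$ varies by at most $\iota'$ in $\|\cdot\|_{\rm sm}$. This partition does not depend on $n$. For the measure $\mu$ of Lemma C.1,

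$$
\mathbb E\Big\|\int\Gamma_{j,\omega}\,d\mu\Big\|_{\rm sm}\le C\iota'+o(1). \tag{C.7}
$$

Let $\mu_j$ be the copy of $\mu$ determined by $W_j$. Define $v'$ in the same way as $v$, with $u_{\mu_j}$ in place of $u_j$. Then $\mathbb E\|v'-v\|_2^2\to0$.

To stay inside $\rho'\mathcal X$, put $v_\rho(x)=v(\rho x)$ and $v'_\rho(x)=v'(\rho x)$. For $|x'|\le t$, the function $\phi_\omega(\rho\,\cdot-x')$ is a neuron whose parameter has norm at most $1+t$. For large $n$, a smooth cutoff and Lemma A.1 give $\|F(\rho\,\cdot-x')\|_{\mathcal V}\le C_\rho\|F\|_{\rm sm}$. Hence (C.6) yields

$$
N(v'_\rho)\le(1+t)\sum_j\int\chi_j(w)\,d|\mu_j|+C_\rho\sum_j\Big\|\int\Gamma_{j,\omega}\,d\mu_j\Big\|_{\rm sm}.
$$

The $\mu_j$ have the same law and $\sum_j\chi_j=1$. The first sum therefore has expectation $\mathbb E|\mu|(\mathbb S^d)$. Taking $\iota'=\iota/(C_\rho J)$ in (C.7), we obtain

$$
\mathbb EN(v'_\rho)\le\mathbb EN(u)+C\iota+o(1). \tag{C.8}
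$$

**Step 5: comparison of optimal values.** Define the white noise $W'(g)=\widetilde W(\rho^{-d/2}g(\cdot/\rho))$. Let $z'$ be its field and let $u'=\operatorname{prox}(qz')$. Then $(z',u')$ has the same law as $(z,u)$, and

$$
\mathbb E|z'(x)-\tilde z(\rho x)|^2=(Kh)^{-d}\big\|\rho^{-d/2}\eta(\cdot/\rho)-\eta\big\|_2^2=o_\rho(1).
$$

Change variables from $x$ to $\rho x$. The density $p$ is uniformly continuous, and $\|\rho^{-d}a(\cdot/\rho)-a\|_2=o_\rho(1)$. Together with the bounds on $\mathbb E\|v\|_2^2$ and $\mathbb E\tilde z(x)^2$, this gives

$$
\mathbb E\|v_\rho\|_P^2\le\mathbb E\|v\|_P^2+o_\rho(1),\qquad
\mathbb E\langle qz',v_\rho\rangle_P=\mathbb E\int a\tilde zv+o_\rho(1).
$$

Replacing $v_\rho$ by $v'_\rho$ changes the left sides by $o(1)$. Combining (C.4), (C.5) and (C.8),

$$
\mathbb E\,\mathcal E(v'_\rho;qz')\le\mathbb E\,\mathcal E(u;\zeta)+C(\kappa+\sqrt\iota)+o_\rho(1)+o(1).
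$$

But $\mathbb E\,\mathcal E(u;\zeta)=\mathbb E\,\mathcal E(u';qz')$. Strong convexity (2.1) therefore implies

$$
\limsup_n\mathbb E\|v_\rho-u'\|_P^2\le C(\kappa+\sqrt\iota)+o_\rho(1). \tag{C.9}
$$

**Step 6: the central limit theorem.** The variable $v_j(x)$ is the integral of $u_j$ against a function of $L^2$ norm at most $\|\nu_j(D)\eta_t\|_2$. Since $\eta$ is radial, $\|\nu_j(D)\eta_t\|_2^2\le Ct^{-d}\int\chi_j$. By (C.1) and (C.3), for every $x$,

$$
\sum_j\mathbb E|v_j(x)|^3\le C\kappa^{-3d/2}\sum_j\Big(\int\chi_j\Big)^{3/2}\le C\kappa^{-3d/2}\sqrt\iota .
$$

The vector $(v_\rho(x_1),\dots,v_\rho(x_k))$ is a sum of $J$ independent centered vectors. Apply Lindeberg's replacement argument to smoothed test functions. It shows that the law of this vector is within $C_k(\kappa^{-3d/2}\sqrt\iota)^{1/3}$, in $d_{\rm BL}$, of the centered Gaussian law with the same covariance.

By Cauchy–Schwarz, this covariance matrix differs from that of $(u'(x_i))_{i\le k}$ by at most $C_k(\mathbb E\|v_\rho-u'\|_P^2)^{1/2}$ in $L^1(P^k)$. The latter matrix has diagonal entries $s_{n,R}(x_i)^2$. By (C.1), the covariance operator of $u$ has norm at most $CK^{-d}$, and its trace is bounded. The off-diagonal entries therefore satisfy

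$$
\iint\operatorname{Cov}\big(u(x),u(x')\big)^2\,dx\,dx'\le CK^{-d}\to0 .
$$

Finally, $d_{\rm BL}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le C_k\|\Sigma-\Sigma'\|^{1/2}$. Combine these bounds with (C.9). Let $n\to\infty$, then $\iota\downarrow0$, then $\kappa\downarrow0$ and $\rho\uparrow1$. This proves the proposition. ∎

## D Bounds on the Variance

**Proof of Proposition 5.3.** By Lemma B.1, there is $T$ such that $\limsup_n\mathbb P(\|u_R\|_P>T)\le\frac12$ for all large $R$. By (T2), $\operatorname{Var}\|u_R\|_P\le CK^{-d}$. Hence $\limsup_n\mathbb E\|u_R\|_P^2\le T^2$, which is the upper bound.

For the lower bound, we first show that for $g\in\mathcal V$,

$$
\|\operatorname{prox}(\zeta+g)-g-\operatorname{prox}(\zeta)\|_P^2\le2N(g). \tag{D.1}
$$

Indeed, $\operatorname{prox}(\zeta+g)-g$ minimizes $\frac12\|v-\zeta\|_P^2+N(v+g)$ over $v$. This objective differs from $\frac12\|v-\zeta\|_P^2+N(v)$ by at most $N(g)$. Adding the two strong convexity inequalities proves (D.1).

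Write $z_R=z^{\rm lo}+z^{\rm hi}$, where $z^{\rm lo}$ is the part with spectrum in $\{|\xi|\le K/L\}$. The two parts are independent. On this ball $h|\xi|\le1$, so $\cos1\le\mathcal F\eta(h\xi)\le1$. Thus $\operatorname{Var}z^{\rm lo}(x)\asymp L^{-d}$, uniformly in $R$.

Choose $\tilde q\in C_c^\infty(\mathbb R^d)$ with $\|\tilde q\|_2\le C$ and $|\tilde q-q|\le1/L$ on $\mathcal X$. Put $g=\tilde qz^{\rm lo}$. Then

$$
K^{-2\gamma}\mathbb E\|g\|_{H^\gamma}^2\le CK^{-2\gamma-d}\int_{|\xi|\le K/L}\int|\mathcal F\tilde q(\xi')|^2(1+|\xi+\xi'|^2)^\gamma\,d\xi'\,d\xi\le CL^{-2\gamma-d}+o(1).
$$

Lemma A.1 gives $\mathbb EN(g)\le CL^{-d-3/2}+o(1)$. Also $\mathbb E\|g-qz^{\rm lo}\|_P^2\le CL^{-d-2}$. By (D.1) and the Lipschitz property of $\operatorname{prox}$,

$$
u_R=\operatorname{prox}(qz^{\rm hi})+qz^{\rm lo}+e,\qquad \mathbb E\|e\|_P^2\le CL^{-d-3/2}+o(1).
$$

The first two terms are independent. Hence $s_{n,R}(x)\ge2cL^{-d/2}-(\mathbb Ee(x)^2)^{1/2}$ for some $c>0$. Markov's inequality in $x$ finishes the proof. ∎

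## E Proof of Main Results

**Proof of Theorem 4.1.** The errors $\varepsilon_i=Y_i-f_0(X_i)$ satisfy (N), with $\mathcal G$ generated by the design and $v_i=\sigma^2(X_i)$. Put $U_n=(\widehat f_n-f_0)/\delta$. For $\mathbf x=(x_1,\dots,x_k)$, write $U_n(\mathbf x)=(U_n(x_i))_{i\le k}$.

By a diagonal argument, choose $R_n\to\infty$ slowly enough that Propositions 5.1–5.3 hold along $R_n$, for all integers $k$ and $L$. Set $s_n=s_{n,R_n}$. Proposition 5.3 gives (4.1), and Propositions 5.1–5.2 give

$$
\int d_{\rm BL}\Big(\operatorname{Law}U_n(\mathbf x),\ \bigotimes_i\mathcal N\big(0,s_n(x_i)^2\big)\Big)\,dP^k(\mathbf x)\to0 . \tag{E.1}
$$

Where all $s_n(x_i)>c$, the Gaussian marginals have bounded densities. There, the distance between the distribution functions is at most $C_{k,c}\,d_{\rm BL}^{1/2}$. By (4.1), the remaining set has arbitrarily small limiting measure as $c\downarrow0$. ∎

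**Proof of Theorem 4.2.** Let $\mathcal G$ be generated by the data, the fit $\widehat f_n$, and the fitted generator if one is used. We first check (N) for the synthetic noise. Conditional independence, centering and boundedness are immediate.

Under (G),

$$
|v_i-\sigma^2(X_i)|\le CB^2\,\mathrm{TV}(\widehat P_{Y|X=X_i},P_{Y|X=X_i}),
$$

and the expectation of the right side tends to zero.

Under (W), Proposition 5.1 gives

$$
n^{-1}\sum_i|v_i-\varepsilon_i^2|\le4B\|\widehat f_n-f_0\|_n=o_{\mathbb P}(1).
$$

Given the design, $\sum_{X_i\in Q}(\varepsilon_i^2-\sigma^2(X_i))$ has absolute mean at most $C\sqrt{n_Q}$. Since $n^{-1}\sum_Q\sqrt{n_Q}\le C(nh^d)^{-1/2}\to0$, condition (N) follows.

Apply Proposition 5.1 to each refit, with regression function zero. Put $U_l^*=\widehat f_l^*/\delta$. The approximating function $u_R$ is independent of $\mathcal G$, and it has the same law as the function that approximates $U_n$. Letting $n\to\infty$ and then $R\to\infty$ gives

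$$
\mathbb E\int d_{\rm BL}\big(\operatorname{Law}(U_l^*(\mathbf x)\mid\mathcal G),\ \operatorname{Law}U_n(\mathbf x)\big)\,dP^k\to0 .
$$

The refits are conditionally independent, and $U_n$ is $\mathcal G$-measurable. Together with (E.1) and (4.1), this shows that the array

$$
\Big(\frac{U_n(x_i)}{s_n(x_i)},\frac{U_1^*(x_i)}{s_n(x_i)},\dots,\frac{U_M^*(x_i)}{s_n(x_i)}\Big)_{i\le k}
$$

converges in law to an array of independent standard normals, in $P^k$-measure over $\mathbf x$. By the continuous mapping theorem, the ratios $(\widehat f_n(x_i)-f_0(x_i))/\widehat S(x_i)$ converge in the same sense to independent Student variables with $M$ degrees of freedom.

The case $k=1$ gives the first coverage limit and, with (4.1), the length bound. The cases $k=1$ and $k=2$ show that the first two moments of $P\{x:f_0(x)\in I_n(x)\}$ tend to $1-\alpha$ and $(1-\alpha)^2$. This gives the second limit. ∎

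**Proof of Corollary 4.3.** Assumption 4.2 holds because $2\beta>1$. The choice of $K$ gives the stated $\delta$, and also $K^{-\beta}=o(\delta)$.

In the Sobolev case, let $g$ be the part of an extension of $f_0$ with spectrum in $\{|\xi|\le K\}$. Then $\|f_0-g\|_P\le CK^{-\beta}$, and $\|g\|_{\mathcal V}\le CK^{\gamma-\beta}$ by Lemma A.1. If $f_0\in\mathcal V$, the same bounds hold with $g=f_0$. Since $\lambda=\delta K^{-\gamma}$,

$$
\|f_0-g\|_P^2+\lambda\|g\|_{\mathcal V}\le C\big(K^{-2\beta}+\delta K^{-\beta}\big)=o(\delta^2).\qquad∎
$$
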